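\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prob}[1]{\operatorname{Pr}\left[#1\right]}
\newcommand{\ex}[1]{\operatorname{E}\left[#1\right]}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Prophet Secretary: The Optimal Non-Adaptive Thresholds\\
When Only the Expected Maximum Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prophet secretary problem, $n$ independent non-negative values arrive in
random order, and one of them may be accepted on arrival. The benchmark is the
expected maximum $\OPT$. Esfandiari, Hajiaghayi, Liaghat, and Monemizadeh obtained
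a competitive ratio tending to $1-1/e$ with one threshold per step, fixed in
advance from $n$ and $\OPT$ alone. Recent work placed the best asymptotic ratio of
continuous decreasing threshold curves of this kind between $0.6902$ and $0.694451$.

In this paper we close the gap. The optimal asymptotic ratio is a constant
$\gamma=0.6944\ldots$, given exactly by a recurrence in one real variable. Among
non-adaptive threshold sequences that depend only on $n$ and $\OPT$, we show that
\begin{itemize}
\item a randomized decreasing sequence is $\gamma$-competitive for every $n$, and a
deterministic one is $(\gamma-o(1))$-competitive as $n$ grows; and
\item for $n\ge3$, no sequence has ratio above $\gamma+5/n$, even if it is
randomized and not monotone.
\end{itemize}
The proofs are analytic, and their numerical steps can be checked by hand. The
optimality statement does not cover adaptive algorithms or algorithms that know
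the distributions, for which larger ratios are known.
\end{abstract}

\section{Introduction}
A seller with a single item, who meets customers one at a time, faces a stopping
problem: an offer that is declined is lost, and an offer that is accepted ends the
sale. Stopping rules given by thresholds are of special interest here, since a
threshold is a posted price~\cite{HKS07,CHMS10}. The simplest such rules announce
all prices before the first customer arrives and need only one statistic of the
market. We determine how well these rules can do in random order when that
statistic is the expected maximum.

\paragraph{Prophet Inequality.}
Suppose independent non-negative values $X_1,\dots,X_n$ with known distributions
arrive in a fixed order. Some stopping rule earns half of $\OPT=\ex{\max_iX_i}$,
and the factor $1/2$ is tight~\cite{KS77}. One threshold is enough~\cite{SC84},
and it can be taken to be $\OPT/2$~\cite{KW12}. In a fixed order, therefore, the
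number $\OPT$ gives the same worst-case guarantee as the full distributions.

\paragraph{Prophet Secretary.}
Esfandiari, Hajiaghayi, Liaghat, and Monemizadeh~\cite{EHLM} let the values arrive
in a uniformly random order, as in the secretary problem~\cite{Dynkin63}. Their
main theorem gives non-adaptive thresholds $\alpha_k\cdot\OPT$ with competitive
ratio $1-(\frac{n}{n+1})^n$, which tends to $1-1/e\approx0.632$. In continuous time
these thresholds become the curve $(1-e^{t-1})\cdot\OPT$~\cite{EHKS18}. Azar,
Chiplunkar, and Kaplan~\cite{ACK18} showed that deterministic thresholds computed
from $\OPT$ cannot beat $11/15$.

The work closest to ours is by Feng, Jin, Wu, and Xiang~\cite{FJWX26}. They found
a better curve, with ratio $0.6902$, and proved that no deterministic continuous
curve that strictly decreases to zero has asymptotic ratio above $0.694451$.
Li~\cite{Li26} extended this bound to random curves of the same class. These
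results leave the optimal ratio open.

\subsection{Further Related Work}
\paragraph{Knowing Only the Expected Maximum.}
Adaptivity helps in this model. Li~\cite{Li26} obtains a ratio above $0.70$ by also
requiring an early value to exceed all values before it. For identically
distributed values, Feng et al.~\cite{FJWX26} obtain $0.7419$ with non-adaptive
thresholds.

\paragraph{Knowing the Distributions.}
With full knowledge of the distributions, $1-1/e$ was first exceeded
in~\cite{ACK18}. Later guarantees include $0.669$~\cite{CSZ21} and
$0.688$~\cite{CHLT25}, and no algorithm can beat $0.7235$~\cite{GMS23}. Jiang, Li,
Tang, and Wu~\cite{JLTW26} show that the optimal ratio of non-adaptive rules,
which may use a different threshold curve for each distribution, lies in
$(0.7221,0.7223)$. The sharp constant for unrestricted algorithms is the subject
of~\cite{Sharp26}.

\section{Our Contributions}
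An instance consists of independent non-negative random variables $X_1,\dots,X_n$,
called \emph{items}, with $0<\OPT=\ex{\max_iX_i}<\infty$. A uniformly random
permutation $\pi$ is drawn independently of the values, and $X_{\pi_k}$ is revealed
at step $k$. We study the following algorithm from~\cite{EHLM}. Its competitive
ratio is the infimum of $\ex{Y}/\OPT$ over all instances with $n$ items.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\textbf{Algorithm Prophet Secretary}\\
\textbf{Input:} The numbers $n$ and $\OPT$, then the stream
$X_{\pi_1},\dots,X_{\pi_n}$.\\
\textbf{Output:} A value $Y$.
\begin{enumerate}
\item Fix thresholds $\langle\tau_1,\dots,\tau_n\rangle$ using only $n$, $\OPT$, and
possibly private randomness.
\item Return $Y=X_{\pi_k}$ for the first $k$ with $X_{\pi_k}\ge\tau_k$. If there is
no such $k$, return $Y=0$.
\end{enumerate}
\end{minipage}}
\end{center}

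Our thresholds come from the recurrence
\begin{equation}\label{eq:rec}
f(t)=\min_{\substack{0\le s\le t\\ (t-s)^2\le 2s}}
\frac{1+\bigl(s-(t-s)^2/2\bigr)f(s)}{1-(t-s)},\qquad t\in[0,1].
\end{equation}
We show in Section~\ref{sec:rec} that it has a unique continuous non-negative
solution $f$, and that $f$ is increasing with $f(0)=1$. Put
\[
\tau(t)=1-\frac{f(t)}{f(1)},\qquad \gamma=\tau(0)=1-\frac1{f(1)} .
\]

\begin{theorem}\label{thm:main}
We have $0.6944<\gamma<0.6945$, and the following hold.
\begin{enumerate}
\item[(i)] Let $U_1\le\dots\le U_n$ be $n$ independent uniform samples from $[0,1]$,
in sorted order. For every $n$, Algorithm {\sf Prophet Secretary} with
$\tau_k=\tau(U_k)\cdot\OPT$ has competitive ratio at least $\gamma$.
\item[(ii)] With the deterministic thresholds $\tau_k=\tau(k/n)\cdot\OPT$, its
competitive ratio is at least $\gamma-O(\sqrt{\log n/n})$ as $n$ grows.
\end{enumerate}
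\end{theorem}

\begin{remark}
Replacing $f(t)$ by $e^t$ gives the thresholds of~\cite{EHLM,EHKS18}. We construct
$f$ by starting from $e^t$ and iterating the right-hand side of~\eqref{eq:rec}.
\end{remark}

The recurrence describes a small family of instances. Each has one sure value
$\tau(s)$, many copies of a smaller sure value $\tau(t)$, and one rare huge value.
The content of Theorem~\ref{thm:main} is that no other instance is worse.

A natural plan is to merge all items into their maximum, and then to replace this
maximum by its mean. The obstacle is that merging can help the algorithm when some
values have been acceptable for a long time. We show in Section~\ref{sec:merge}
that merging is safe within suitable windows of time. In Section~\ref{sec:main} we
truncate the values at a level that moves with the window. The truncation has a
cost, and we show that the surplus collected from the truncated values pays for it.

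On the negative side, $\gamma$ cannot be improved. The proof is in
Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
For $n\ge3$, Algorithm {\sf Prophet Secretary} has competitive ratio at most
$\gamma+5/n$ for every choice of thresholds, including randomized and non-monotone
ones.
\end{theorem}

Theorem~\ref{thm:lower} is an exact form of the bound $0.694451$
of~\cite{FJWX26,Li26}, without their regularity assumptions. We claim no novelty
for the ideas behind it. A sure value paired with a rare huge value appears
in~\cite{EHLM}. The effect of many equal values, and the use of concavity to handle
randomization, are described in~\cite{Li26}. Our main contribution is the matching
guarantee.

\section{Preliminaries}
We scale the values so that $\OPT=1$, and write $z^+=\max(z,0)$. Let
\[
\delta=1/f(1)=1-\gamma,\qquad u(t)=\delta f(t)=1-\tau(t),\qquad w(t)=u'(t).
\]
By Lemma~\ref{lem:f} below, $u$ is convex and increases from $\delta$ to $1$. The
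algorithm of Theorem~\ref{thm:main}(i) has the following equivalent description.
Each item arrives at an independent uniform time in $[0,1]$, and the threshold at
time $t$ is $\tau(t)$.

The \emph{label} of item $i$ is the time from which it is acceptable,
$\sigma_i=\min\{t: X_i\ge\tau(t)\}$. Thus $\min(X_i,\gamma)=\tau(\sigma_i)$. Define
\begin{gather*}
p_i(t)=\prob{\sigma_i\le t},\qquad
P_i(t)=\ex{(t-\sigma_i)^+}=\int_0^tp_i,\\
r_i(t)=\ex{(u(t)-u(\sigma_i))^+}=\int_0^twp_i .
\end{gather*}
Let $\sigma=\min_i\sigma_i$ be the label of the maximum, and define $p,P,r$ from
$\sigma$ in the same way. The union bound gives $p\le\sum_ip_i$ and
$r\le\sum_ir_i$. The probability that nothing is accepted by time $t$ is
$S(t)=\prod_i(1-P_i(t))$. We write $S_{-i}$ for this product without factor $i$.
Finally, let
\[
H=\ex{u(\sigma)},\qquad m(t)=H+r(t)=\ex{u(\max(\sigma,t))},\qquad
\rho(t)=H+\sum_i\frac{r_i(t)}{1-P_i(t)}\quad(t<1).
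\]
Note that $\rho\ge m\ge u$.

The next proposition is the usual split into revenue and utility~\cite{EHKS18}. We
keep the factors $1/(1-P_i)$, as in~\cite[Lemma~4.1]{FJWX26}.

\begin{proposition}\label{prop:split}
For the algorithm of Theorem~\ref{thm:main}(i),
\[
\ex{Y}\ \ge\ \gamma+\int_0^1S(t)\bigl(\rho(t)-w(t)\bigr)\dd t .
\]
\end{proposition}
\begin{proof}
Call the threshold at the time of acceptance the revenue, and the rest of $Y$ the
utility. The expected revenue is $\int_0^1\tau\cdot(-S')=\gamma-\int_0^1Sw$. Let
$h_i=\ex{(X_i-\gamma)^+}$. Then $\ex{(X_i-\tau(t))^+}=h_i+r_i(t)$, so the expected
utility is $\sum_i\int_0^1S_{-i}(h_i+r_i)$. Moreover,
\[
\sum_ih_i\ge\ex{(\max_iX_i-\gamma)^+}=1-\ex{\tau(\sigma)}=H .
\]
Since $S_{-i}=S/(1-P_i)\ge S$, the expected utility is at least $\int_0^1S\rho$.
\end{proof}

\section{The Recurrence Has a Unique Convex Solution}\label{sec:rec}
For $0\le s\le t\le1$ we write $d=t-s$ and $j=s-d^2/2$. We call $s$
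\emph{admissible} for $t$ if $j\ge0$. The admissible points form an interval with
right endpoint $t$. For a function $\phi$, let
\begin{align*}
(\cT\phi)(t)&=\min_{s\text{ admissible}}\frac{1+j\phi(s)}{1-d},\\
\Psi_\phi(s,d)&=(1-s-d^2/2)\,\phi(s)+j(1-d)\,\phi'(s).
\end{align*}
Equation~\eqref{eq:rec} says $f=\cT f$. For fixed $t$, direct differentiation gives
\begin{equation}\label{eq:foc}
\frac{\mathrm d}{\mathrm ds}\,\frac{1+j\phi(s)}{1-d}=\frac{\Psi_\phi-1}{(1-d)^2},
\qquad
\frac{\mathrm d\Psi_\phi}{\mathrm ds}=(1-d)N,
\end{equation}
where $N=j\phi''(s)+2(1+d)\phi'(s)-\phi(s)$.

\begin{lemma}\label{lem:f}
Equation~\eqref{eq:rec} has a unique continuous non-negative solution $f$. It has
a Lipschitz derivative, and $f(0)=f'(0)=1$. The minimum is attained at a unique
point $s(t)$. With $d(t)=t-s(t)$, the following hold.
\begin{enumerate}
\item[(a)] The functions $s(t)$ and $d(t)$ are continuous and non-decreasing, and
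$s(t)\le t/3$ for $t\le1/2$.
\item[(b)] At $s=s(t)$ we have $j>0$ if $t>0$, and
\[
f(t)=jf'(s)+(1+d)f(s),\qquad f'(t)=f(s)+\frac{f(t)-f(s)}{1-d}.
\]
\item[(c)] Almost everywhere, $f''(t)\ge\min(1+t,3/2)f'(t)$. Also $f'\ge f\ge1$.
\item[(d)] For $t>0$ and admissible $s$, the number $\Psi_f(s,t-s)-1$ increases
with $s$ and has the sign of $s-s(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cC$ be the class of functions $\phi\in C^1[0,1]\cap C^2(0,1]$ with
\[
\phi(0)=\phi'(0)=1,\quad \phi''\ge\phi',\quad (1-t)\phi'\le\phi,\quad
\phi(0.48)\le\tfrac53,\quad\phi'(0.48)\le2.06 .
\]
It contains $e^t$. Its members satisfy $e^t\le\phi\le\phi'$ and $(1-t)\phi\le1$.
Fix $\phi\in\cC$ and let $\psi=\cT\phi$. We first show that $\psi\in\cC$.

\paragraph{The minimizer.}
Let $t>0$. We have $N>0$. At the admissible endpoint with $j=0$ we have
$\Psi_\phi=(1-2s)\phi(s)<1$, and at $s=t$ we have $\Psi_\phi\ge\phi(t)>1$.
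By~\eqref{eq:foc} the minimizer $s$ is unique and interior. By the implicit
function theorem it is a $C^1$ function of $t$. The first-order condition and the
envelope theorem give
\begin{equation}\label{eq:env}
\psi(t)=j\phi'(s)+(1+d)\phi(s),\qquad (1-d)\psi'(t)=\psi(t)-d\phi(s).
\end{equation}
Hence $\psi$ has the required smoothness, $\psi(0)=\psi'(0)=1$, and
$(1-t)\psi'\le\psi$. At $t=0.48$ the admissible interval starts at $0.08$. So
$\psi(0.48)\le1/0.6=\frac53$, and
\[
\psi'(0.48)=\psi(0.48)+\frac{d}{1-d}\bigl(\psi(0.48)-\phi(s)\bigr)
\le\tfrac53+\tfrac23\bigl(\tfrac53-1.08\bigr)<2.06 .
\]

Put $\lambda=\phi(s)/\phi'(s)\in[1-s,1]$ and
\[
\xi=\frac{\psi'(t)-\phi(s)}{\phi'(s)}=\frac{j+\lambda d}{1-d},
\qquad\text{so that}\qquad d\le\xi\le\frac{1-d^2/2}{1-d}.
\]
Then $N/\phi'(s)\ge j+2+2d-\lambda\ge N_0$, where $N_0=1+d+(1-d)\xi$.
Differentiating~\eqref{eq:env} in $t$ gives
\begin{equation}\label{eq:second}
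0<s'=\frac{(\xi+d)\phi'(s)}{N}\le\frac{\xi+d}{N_0},\qquad
(1-d)\frac{\psi''(t)}{\phi'(s)}=2\xi+\lambda-s'(\xi+d).
\end{equation}
Whenever $d\le0.52$ we have $N_0-(\xi+d)=1-d\xi>0$, so $d'=1-s'>0$. Also
$\Psi_\phi(0.48,0.52)\le0.3848\cdot\frac53+0.1656\cdot2.06<1$, so $d<0.52$ at
$t=1$. It follows that $d$ is increasing and less than $0.52$ on all of $(0,1]$.

For $0<t\le1/2$, consider the admissible point $z=t/3\le1/6$. Since
$1-6.5z+4z^2>0$,
\[
\Psi_\phi(z,2z)\ge e^z(1-6z^2+4z^3)>e^z(1-z+z^2/2)\ge1 .
\]
So the minimizer satisfies $s\le t/3$, and $d\ge2t/3$.

\paragraph{Convexity.}
We claim that $\psi''\ge\alpha\psi'$ with $\alpha=1+\frac32\min(d,\frac13)$. By the
bounds on $d$, this gives
\begin{equation}\label{eq:growth}
\psi''(t)\ge\min(1+t,3/2)\,\psi'(t),
\end{equation}
and so $\psi\in\cC$. Let $\beta=1-\alpha(1-d)$. By~\eqref{eq:second} it is enough
to show $(\xi+d)^2\le N_0(\xi+\beta(\xi+\lambda))$, that is,
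\begin{equation}\label{eq:quad}
d\xi^2-(1-d)\xi+d^2-\beta(\xi+\lambda)N_0\le0 .
\end{equation}
In each of two cases we bound the left side by a convex quadratic in $\xi$, and
check it at $\xi=d$ and $\xi=1/(1-d)$.

If $d\le1/3$, then $\beta=-d(1-3d)/2\le0$, and we replace $\lambda$ by $1$. At
$\xi=d$ the result is at most $\frac d2(-1+4d-5d^2)\le0$. At $\xi=1/(1-d)$ it is
\[
\frac{d}{(1-d)^2}-1+d^2+(1-3d)\frac{d(4-d^2)}{2(1-d)}
\le\frac94d-1+\frac d3+(1-3d)\le0 .
\]
If $d\ge1/3$, then $\beta=(3d-1)/2\ge0$. Since $\lambda\ge1-s\ge d$ and
$N_0\ge\xi+d$, we may replace $(\xi+\lambda)N_0$ by $(\xi+d)^2$. The leading
coefficient is then $(1-d)/2>0$. At $\xi=d$ the result is $d(-1+4d-5d^2)\le0$. At
$\xi=1/(1-d)$ it has the sign of
$-1+4d-6d^2+3d^2(1-d)^2\le-\frac13+\frac3{16}<0$. This proves~\eqref{eq:quad}.

\paragraph{The limit.}
Let $f_0=e^t$ and $f_{k+1}=\cT f_k$. All $f_k$ lie in $\cC$. In particular
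$f_1\ge f_0$, and since $\cT$ is monotone the sequence is non-decreasing. For
$k\ge1$, the choice $j=0$ gives $f_k\le4$, and \eqref{eq:env}
and~\eqref{eq:second} give $f_k'\le f_k/0.48$ and $f_k''\le2f_k'/0.48$. By the
Arzel\`a--Ascoli theorem, $f_k$ converges in $C^1$ to a function $f=\cT f$ with
Lipschitz derivative.

Inequality~\eqref{eq:growth} is a lower bound on the increments of $\ln f_k'$, so
it passes to the limit and gives (c). Formula~\eqref{eq:foc} holds almost
everywhere for $f$, and the endpoint estimates above still apply. This gives (d)
and a unique interior minimizer $s(t)$. By uniqueness, $s(t)$ is the limit of the
minimizers for $f_k$. This gives (b) and the monotonicity and the bound in (a).
Continuity follows because $s(t)$ and $t-s(t)$ are both non-decreasing.

Finally, let $\tilde f$ be another continuous non-negative solution. Both solutions
are at least $1$. If $K=\max\tilde f/f>1$, then $\tilde f\le\cT(Kf)\le Kf-(K-1)$,
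which is a contradiction. So $\tilde f\le f$, and by symmetry $\tilde f=f$.
\end{proof}

Next we collect the estimates on $f$ that the analysis needs.

\begin{lemma}\label{lem:num}
\begin{enumerate}
\item[(a)] For $t<1$ we have $f'(t)\le1+\frac{f(t)-1}{1-t}$ and
$f(t)\le\frac{1-t^2/2}{1-t}$. For $t\le1/2$ we have $f'(t)-f(t)\le t^2f'(t)$.
\item[(b)] We have $0.496<s(1)<1/2$. Hence $d(t)\le0.504$ for all $t$. Moreover,
$d(t)\le0.45$ whenever $s(t)\le1/4$.
\item[(c)] We have $3.2725\le f(1)\le3.2729$, so $0.6944<\gamma<0.6945$.
\item[(d)] For all $t$ we have $s(t)\le\frac16+(t-\frac12)^+/1.44$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $t$, the expression $f(s)+(f(t)-f(s))/(1-t+s)$ is non-increasing in
$s\in[0,t]$. By Lemma~\ref{lem:f}(b),
\begin{equation}\label{eq:slope}
f'(t)\le\frac{f(t)-(t-s)f(s)}{1-t+s}\quad\text{for }s\le s(t),
\end{equation}
and the reverse inequality holds for $s\ge s(t)$. By Lemma~\ref{lem:f}(c), for
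$s\le1/2$,
\begin{equation}\label{eq:taylor}
f'(s)\ge e^{s+s^2/2}\ge1+s+s^2+\tfrac23s^3,\qquad
f(s)\ge1+s+\tfrac12s^2+\tfrac13s^3 .
\end{equation}

(a) The first bound is~\eqref{eq:slope} with $s=0$. It says
$((1-t)(f-1))'\le1-t$, and integrating gives the second. For the third, let
$s=s(t)$. Since $f''\ge f'$,
\[
f'(t)-f(t)=\frac{d\,(f(t)-f(s))}{1-d}\le\frac{d(1-e^{-d})}{1-d}f'(t)
\le\frac{d^2f'(t)}{(1-d)(1+d/2)} .
\]
Admissibility gives $d(1+d/2)\le t\le1/2$. Hence $d+d^2\le2/3$, which implies
$(1-d)(1+d/2)^3\ge1+\frac d2-\frac34(d^2+d^3)\ge1$. The right side is therefore at
most $d^2(1+d/2)^2f'(t)\le t^2f'(t)$.

(b) By Lemma~\ref{lem:f}(a) and (d), it suffices to verify the following table.
\[
\begin{array}{cc|c|c|c}
s&d&f(s)&f'(s)&\Psi_f(s,d)\\\hline
0.25&0.45&\le1.292&\le1.39&<0.952\\
0.155&0.341&\le1.1693&\le1.2004&<0.997\\
0.496&0.504&\le1.6894&\le1.96&<0.996\\
0.5&0.5&\in[1.6969,\,1.6972]&\in[1.95,\,1.98]&\in(1.001,\,1.008)
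\end{array}
\]
The last column follows from the others. The first two rows follow from (a), and
the second shows $s(0.496)>0.155$. The third row follows from~\eqref{eq:rec}
and~\eqref{eq:slope} at $t=0.496$ and $s=0.155$, using $f(0.155)\ge1.167$.

For the last row, \eqref{eq:rec} with $f(0.16)\le1.1753$ gives $f(1/2)\le1.6972$.
We know that $s(1/2)\in[0.155,1/6]$. Write $s(1/2)=0.16+h$ with $|h|\le0.007$. The
tangent to the cubic in~\eqref{eq:taylor} gives $f(0.16+h)\ge1.1741+1.1856h$, so
\begin{align*}
(0.66+h)f(1/2)&\ge1+(0.1022+1.34h-h^2/2)(1.1741+1.1856h)\\
&\ge1.11999+1.6944h\ \ge\ 1.6969\,(0.66+h).
\end{align*}
The bounds on $f'(1/2)$ follow from~\eqref{eq:slope} at $s=0.155$ and from its
reverse at $s=1/6$, where $f(1/6)\le1.184$.

(c) At $t=1$ the choice $s=1/2$ has value $2+\frac34f(1/2)\in[3.27267,3.2729]$.
By~\eqref{eq:foc} and the table, it exceeds the minimum by at most
$0.004\cdot0.008/0.496^2<0.00014$.

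(d) For $t\le1/2$ we have $s(t)\le1/6$, and for $t\ge0.98$ we use $s(t)<1/2$. In
between, the claimed bound is the admissible point $s\in[1/6,1/2]$ with
$d=0.26+0.44s$. Substituting~\eqref{eq:taylor}, expanding, and rounding each
coefficient down gives
\[
\Psi_f(s,\,0.26+0.44s)\ge0.94+0.497s-0.545s^2-0.1s^3-0.4s^4-0.3s^5 .
\]
This polynomial is concave for $s\ge0$ and exceeds $1.005$ at $s=1/6$ and at
$s=1/2$. Now apply Lemma~\ref{lem:f}(d).
\end{proof}

\section{Items Can Be Merged Within a Window}\label{sec:merge}
The functions $S$ and $\rho$ depend on all the items. In this section we compare
them with functions of the single label $\sigma$. The first lemma uses only the
convexity of $u$.

\begin{lemma}\label{lem:short}
Fix $a\in[0,1)$, and let $\omega(t)=1+P(a)-P(t)$ for $t<1$.
\begin{enumerate}
\item[(a)] If $a\le t\le a+1/2$, then $\rho(t)\ge m(a)+(r(t)-r(a))/\omega(t)$.
\item[(b)] The ratio $S/\omega$ is non-increasing on $[0,a]$. If $a\le t'\le t$ and
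$t+t'\le1+2a$, then $S(t)/\omega(t)\le S(t')/\omega(t')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first two independent labels $\ell_1,\ell_2\ge a$. Put
$y_k=(t-\ell_k)^+$ and $z_k=(u(t)-u(\ell_k))^+$. For the merged label
$\min(\ell_1,\ell_2)$ the corresponding quantities are $y=\max(y_1,y_2)$ and
$z=\max(z_1,z_2)$. By independence,
\begin{equation}\label{eq:two}
\frac{(1-\ex{y_1})(1-\ex{y_2})}{1-\ex{y}}
=1-\frac{\ex{\min(y_1,y_2)(1-y)}}{1-\ex{y}}\le1 .
\end{equation}

(a) Suppose that $\ell_1\le\ell_2$ in a given outcome. Convexity of $u$ gives
$z_1y_2\le z_2y_1$, and $y_1\le1/2$. So $z_1y_2+z_2y_1\le\min(z_1,z_2)$, and by
symmetry this holds in every outcome. With~\eqref{eq:two},
\[
\frac{\ex{z_1}}{1-\ex{y_1}}+\frac{\ex{z_2}}{1-\ex{y_2}}
=\frac{\ex{z_1+z_2-z_1y_2-z_2y_1}}{(1-\ex{y_1})(1-\ex{y_2})}
\ge\frac{\ex{z}}{1-\ex{y}} .
\]
Merging the labels $\max(\sigma_i,a)$ one at a time, we obtain
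\[
\rho(t)\ge H+\sum_ir_i(a)+\sum_i\frac{r_i(t)-r_i(a)}{1+P_i(a)-P_i(t)}
\ge m(a)+\frac{r(t)-r(a)}{\omega(t)} .
\]

(b) On $[0,a]$ we have $\omega\ge1$, so
$-S'/S\ge\sum_ip_i\ge p\ge-\omega'/\omega$. For $t\ge a$ write
\[
\frac{S(t)}{\omega(t)}=\prod_i\frac{1-P_i(t)}{1+P_i(a)-P_i(t)}\ \cdot\
\frac{\prod_i(1+P_i(a)-P_i(t))}{\omega(t)} .
\]
Each factor of the first product is non-increasing in $t$. The last fraction is a
telescoping product of ratios of the form~\eqref{eq:two}, so it suffices to show
that~\eqref{eq:two} is no larger at $t$ than at $t'$. The denominator $1-\ex{y}$ is
non-increasing in time. For $\ell_1\le\ell_2$ we have
$\min(y_1,y_2)(1-y)=(t-\ell_2)^+(1-t+\ell_1)$. If $t'\le\ell_2$, this is zero at
$t'$. Otherwise its increase from $t'$ to $t$ is
$(t-t')(1+\ell_1+\ell_2-t-t')\ge0$.
\end{proof}

A window of length $1/2$ is too short for us, since $d(1)>1/2$. The next lemma uses
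the growth of $w$ to reach back from $t$ to the \emph{cut}
\[
c(t)=\bigl(s(t)-\tfrac16\bigr)^+ .
\]
For $t<1$ and $v\in[\delta,u(t)]$, let
\[
R_t(v)=v+\frac{u(t)-v}{1-t+u^{-1}(v)} .
\]
This is the value of $\rho(t)$ for a single item with the sure label $u^{-1}(v)$.
By Lemma~\ref{lem:f}(b), $R_t(u(s(t)))=w(t)$. We also write $R_t(v)=v+g(u(t)-v)$,
where
\[
g(z)=\frac{z}{1-t+\ell(z)},\qquad \ell(z)=u^{-1}(u(t)-z).
\]
The function $\ell$ is concave and decreasing. Hence $g$ is convex with $g'\ge1$,
and $R_t$ is convex and non-increasing.

\begin{lemma}\label{lem:long}
If $t<1$ and $\max\{m(c(t)),\,u(s(t))\}\le v\le u(t)$, then $\rho(t)\ge R_t(v)$.
\end{lemma}

\begin{proof}
The case $v=u(t)$ is the bound $\rho\ge u$, so assume $v<u(t)$. Write $s,d,c$ for
$s(t),d(t),c(t)$, and put
\[
Z=u(t)-u(s),\qquad B=Z+0.154\,w(s),\qquad \Lambda(z)=-\ln(1-z/B).
\]
Since $w'\ge w$, we have $u(s)-u(c)\le(1-e^{-1/6})w(s)$, so $u(t)-u(c)\le B$. By
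Lemma~\ref{lem:f}(b) and $u\le w$,
\begin{equation}\label{eq:Z}
Z\le(s+d-d^2/2)\,w(s)\le w(s).
\end{equation}

\paragraph{Step 1: $g/\Lambda$ is non-increasing on $(0,Z]$.}
Fix $z\in(0,Z]$, and let $\ell=\ell(z)\in[s,t]$ and $W=w(\ell)(1-t+\ell)$. The
logarithmic derivative of $g/\Lambda$ is
$\frac1z+\frac1W-\frac1{(B-z)\Lambda}$. It is non-positive exactly when
\[
\frac{B-z}{W}\le\frac1\Lambda-\frac1{e^\Lambda-1}.
\]
The right side is at least $\frac12-\frac\Lambda{12}$, because
$\coth x\le\frac1x+\frac x3$ for $x>0$. By~\eqref{eq:Z} we have $\Lambda<3$. So it
suffices that
\[
W\ge\frac{12(B-z)}{6-\Lambda}=2(B-z)+B\,\frac{2\Lambda e^{-\Lambda}}{6-\Lambda}.
\]
On $[0,3]$ the last fraction is largest at $\Lambda=3-\sqrt3$, where it is below
$0.151$. Using $B-z=u(\ell)-u(s)+0.154\,w(s)$ and~\eqref{eq:Z}, it remains to prove
\begin{equation}\label{eq:window}
W-2(u(\ell)-u(s))\ge\bigl(0.332+0.151(s+d-d^2/2)\bigr)w(s).
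\end{equation}

Let $\alpha\in[1,1+s]$ and $\eta=\ell-s$. Since $s<1/2$, Lemma~\ref{lem:f}(c) gives
$w'\ge\alpha w$ on $[s,1]$. Thus
$u(\ell)-u(s)\le w(\ell)(1-e^{-\alpha\eta})/\alpha$, and the left side
of~\eqref{eq:window} is at least
\[
w(\ell)e^{-\alpha\eta}
\Bigl[e^{\alpha\eta}\Bigl(1-d+\eta-\frac2\alpha\Bigr)+\frac2\alpha\Bigr].
\]
The factor in front is at least $w(s)$. Over all real $\eta$, the bracket is
smallest when $\alpha(1-d+\eta)=1$, and then equals
$(2-e^{1-\alpha(1-d)})/\alpha$. We now use Lemma~\ref{lem:num}(b).
\begin{itemize}
\item If $s\le1/4$, then $d\le0.45$, and we take $\alpha=1$. The bracket is at
least $2-e^{0.45}>0.43$, and the coefficient on the right of~\eqref{eq:window} is
below $0.423$.
\item If $s>1/4$, we use $d\le0.504$ and take $\alpha=1+s\in[1.25,1.5]$. It
suffices that $2-e^{1-0.496\alpha}\ge\alpha(0.238+0.151\alpha)$. The left side is
concave and the right side is convex, so we check the endpoints. They give
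$0.537>0.534$ and $0.708>0.697$.
\end{itemize}

\paragraph{Step 2: merging.}
Let $Z_i=(u(t)-u(\max(\sigma_i,c)))^+\in[0,B]$. Put
$z_i=\ex{Z_i}=r_i(t)-r_i(c)$ and $\bar z=\ex{\max_iZ_i}=m(t)-m(c)$. Jensen's
inequality gives $1-P_i(t)\le1-t+\ex{\ell(Z_i)}\le1-t+\ell(z_i)$. Therefore
\[
\rho(t)\ge m(c)+\sum_ig(z_i).
\]
Let $z^*=u(t)-v$. The hypothesis gives $0<z^*\le\min(Z,\bar z)$. Put
$\lambda=z^*/\bar z\le1$. We take expectations in
$\prod_i(1-\lambda Z_i/B)\le1-\lambda\max_iZ_i/B$. (A similar product inequality
is used in~\cite{FJWX26}.) By independence, this gives
$\sum_i\Lambda(\lambda z_i)\ge\Lambda(z^*)$. Since each $\lambda z_i\le z^*$,
Step~1 yields $\sum_ig(\lambda z_i)\ge g(z^*)$. Finally, $g'\ge1$ and
$\sum_iz_i\ge\bar z$, so
\[
\rho(t)\ge m(c)+g(z^*)+\bar z-z^*=m(t)-u(t)+R_t(v)\ge R_t(v).\qedhere
\]
\end{proof}

\section{$(\gamma\approx0.6944)$-Competitive Ratio Using $n$ Thresholds}
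\label{sec:main}

\paragraph{Proof of Theorem~\ref{thm:main}(i).}
The bounds on $\gamma$ are Lemma~\ref{lem:num}(c). By Proposition~\ref{prop:split},
we must show that $\int_0^1S(\rho-w)\ge0$. We do this in three steps. First we
choose a sure label $b$ with which to compare the instance. Then we bound the
integral by a surplus minus a loss, both in terms of $\sigma$. Last we show that
the surplus covers the loss.

Let $b(x)=u^{-1}(m(x))\ge x$. This function is continuous. Since
$m(x)-u(x)=\ex{(u(\sigma)-u(x))^+}$ is non-increasing and $u$ is convex, $b(x)-x$
is non-increasing. Let $c_1=c(1)\in(0.32,1/3)$. We choose $a$ by the first case
that applies.
\begin{enumerate}
\item[(A)] If $b(0)\le1/6$, let $a=0$.
\item[(B)] If $b(c_1)\le s(1)$, choose $a\in(0,c_1]$ with $b(a)=a+1/6$.
\item[(C)] If $b(c_1)\le2c_1$, let $a=c_1$.
\item[(D)] Otherwise choose $a\in(c_1,1/2]$ with $b(a)=2a$.
\end{enumerate}
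The choices in (B) and (D) exist by the intermediate value theorem. From now on
$b=b(a)$, so that $m(a)=u(b)$. We have $b<1$, because $\OPT>0$ implies
$\prob{\sigma<1}>0$. In cases (A) and (B), choose $T$ with $s(T)=b$. In cases (C)
and (D) we have $b>s(1)$, and we let $T=1$.

\begin{lemma}\label{lem:choice}
\begin{enumerate}
\item[(a)] We have $s(T)\le b\le T$, $c(T)\le a$, $b\ge3a/2$, and $b+T\le1+2a$. If
$a>0$, then $b\ge a+1/6$.
\item[(b)] For $T<t<1$ we have $\rho(t)\ge w(t)$.
\item[(c)] For $t\le b$ we have $\int_0^t(\rho-w)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In cases (A) and (B), $b+T\le2b+0.504\le2a+\frac13+0.504$. In cases (C)
and~(D), $b\le2a$. This gives $b+T\le1+2a$. The other statements follow directly
from the definitions and $1/6<c_1<1/3$.

(b) We are in case (A) or (B), so $s(t)\ge b$, $c(t)\ge a$, and $b-a\le1/6$. If
$c(t)=0$, then $b(c(t))=b\le s(t)$. Otherwise $b(c(t))\le c(t)+b-a\le s(t)$. So
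Lemma~\ref{lem:long} applies with $v=u(s(t))$.

(c) We have $\rho\ge m$ and $(m-w)'=wp-w'\le0$. So $\int_0^t(m-w)$ is concave in
$t$, and it suffices to show that it is non-negative at $t=b$. We have $m\ge u(b)$
on $[a,b]$, and $m(t)\ge u(b)-(u(a)-u(t))$ on $[0,a]$. By Lemma~\ref{lem:num}(a)
and $u(t)\ge\delta(1+t)$,
\[
\int_0^b(m-w)\ge\delta-(1-b)u(b)-\int_0^a(u(a)-u(t))\dd t
\ge\frac{\delta b^2}2-\frac{\delta a^2}{2(1-a)} .
\]
This is non-negative because $a\le1/2$ and $b\ge3a/2$.
\end{proof}

We now define the surplus $M$ and the loss $L$. Let $\Delta=u(b)-u(a)$. Let
$G(z)=z^2+\frac12z^3+\frac38z^4$ for $z\ge0$, and $G(z)=0$ for $z<0$. For
$x\in[0,a]$, let $t_x=\max\{t\le T:c(t)\le x\}$. Put
\begin{align*}
M(x)&=(b-x)(u(b)-u(x))-\tfrac12u(b)(b-x)^2&&(a\le x\le b),\\
L(x)&=w(x)\bigl(x+\tfrac13x^3-G(t_x-b)\bigr)-\Delta x&&(0\le x\le a).
\end{align*}
With $y=b-x$, we have $u(b)-u(x)\ge(y+y^2/2)w(x)$ and $u(x)\le w(x)$. Hence
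\begin{equation}\label{eq:M}
M(x)=\Bigl(y-\frac{y^2}2\Bigr)(u(b)-u(x))-\frac{y^2}2u(x)
\ge\Bigl(\frac{y^2}2-\frac{y^4}4\Bigr)w(x)\ge0 .
\end{equation}
Let $\omega$ be as in Lemma~\ref{lem:short}, and let $\kappa=S(b)/\omega(b)\ge0$.

\begin{lemma}\label{lem:ledger}
$\displaystyle\int_0^1S(\rho-w)\ge
\kappa\Bigl(p(a)M(a)-\int_0^ap(x)L(x)\dd x\Bigr)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:choice}(b) we may discard the times after $T$.

\paragraph{Times before $b$.}
Since $2b\le b+T\le1+2a$, Lemma~\ref{lem:short}(b) shows that $S/\omega$ is
non-increasing on $[0,b]$. So $S-\kappa\omega=(S/\omega-\kappa)\omega$ is
non-negative and non-increasing there. Integration by parts and
Lemma~\ref{lem:choice}(c) give
\begin{equation}\label{eq:early}
\int_0^bS(\rho-w)\ge\kappa\int_0^b\omega(\rho-w).
\end{equation}
We compare the last integrand with $u(b)-w$.

For $t\le a$ we have $m(t)-u(t)\ge m(a)-u(a)=\Delta$. So
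$m(t)-w(t)\ge\Delta-t^2w(t)$ by Lemma~\ref{lem:num}(a). Using $\rho\ge m$,
\[
\omega(\rho-w)-(u(b)-w)\ge-\int_t^awp+\bigl(\Delta-t^2w(t)\bigr)\int_t^ap .
\]
We integrate over $t$, exchange the order of integration, and use that $w$ is
increasing. This gives
\begin{equation}\label{eq:first}
\int_0^a\bigl[\omega(\rho-w)-(u(b)-w)\bigr]
\ge-\int_0^ap(x)\bigl[w(x)(x+\tfrac13x^3)-\Delta x\bigr]\dd x .
\end{equation}

For $a\le t\le b$, Lemma~\ref{lem:short}(a) applies because $b-a\le1/2$. With
$\bar\sigma=\max(\sigma,a)$, it gives
\[
\omega(\rho-w)-(u(b)-w)
\ge\ex{(u(t)-u(\bar\sigma))^+-(t-\bar\sigma)^+(u(b)-w(t))}.
\]
The expression inside the expectation integrates over $[a,b]$ to $M(\bar\sigma)$ if
$\bar\sigma\le b$, and to zero otherwise. Since $M\ge0$ and
$\prob{\bar\sigma=a}=p(a)$,
\begin{equation}\label{eq:middle}
\int_a^b\bigl[\omega(\rho-w)-(u(b)-w)\bigr]\ge p(a)M(a).
\end{equation}

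\paragraph{Times between $b$ and $T$.}
Let $b<t<T$ and $v=\max\{m(c(t)),u(s(t))\}\le u(b)$. Lemma~\ref{lem:long} gives
$\rho(t)\ge R_t(v)$. Also $R_t(v)\le R_t(u(s(t)))=w(t)$. By Jensen's inequality
$\ex{\bar\sigma}\le b$, so $\omega(t)\le1-t+b$. Lemma~\ref{lem:short}(b) then gives
$S(t)\le\kappa(1-t+b)$. Since $R_t(v)-w(t)$ is non-positive,
\begin{equation}\label{eq:late}
S(t)(\rho(t)-w(t))\ge\kappa(1-t+b)\bigl(R_t(v)-w(t)\bigr).
\end{equation}

We claim that $u(b)-v\ge\int_{c(t)}^awp$. This is clear if $a=0$. If $a>0$, the
integral equals $u(b)-m(c(t))$, and it is at most $u(a)-u(c(t))$. By
Lemma~\ref{lem:choice}(a) we have $b-s(t)\ge a-c(t)$, so convexity gives
$u(a)-u(c(t))\le u(b)-u(s(t))$. This proves the claim.

With $\eta=t-b$, we have
\[
-(1-\eta)R_t'(u(b))=\eta+\frac{u(t)-u(b)}{w(b)(1-\eta)}
\ge\eta+\frac{\eta+\eta^2/2}{1-\eta}\ge G'(\eta).
\]
Since $R_t$ is convex, the right side of~\eqref{eq:late} is at least $\kappa$ times
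\[
(1-\eta)\bigl(R_t(u(b))-w(t)\bigr)+G'(t-b)\int_{c(t)}^awp .
\]
The first term is $D'(t)$, where
\[
D(t)=\delta+\bigl(b-\tfrac12(t-b)^2\bigr)u(b)-(1-t+b)u(t).
\]
We have $D(b)=\int_0^b(u(b)-w)$. Since $s(T)\le b\le T$, the point $b$ is admissible
for $T$, and the recurrence~\eqref{eq:rec} gives $D(T)\ge0$. Integrating over $t$
and exchanging the order in the second term, we get
\begin{equation}\label{eq:last}
\int_b^TS(\rho-w)\ge\kappa\Bigl(-\int_0^b(u(b)-w)
+\int_0^ap(x)w(x)G(t_x-b)\dd x\Bigr).
\end{equation}
The lemma follows from \eqref{eq:early}, \eqref{eq:first}, \eqref{eq:middle},
and~\eqref{eq:last}.
\end{proof}

We have $\int_0^apL=\ex{\mathbf 1_{\sigma\le a}\int_\sigma^aL}$. The next lemma
therefore shows that the bound of Lemma~\ref{lem:ledger} is non-negative, and this
completes the proof of Theorem~\ref{thm:main}(i).

\begin{lemma}\label{lem:pay}
For every $x_0\in[0,a]$ we have $\int_{x_0}^aL\le M(a)$.
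\end{lemma}

\begin{proof}
In case (A) the integral is zero. In case (D) we have $b-a=a$ and
$\Delta\ge aw(a)$. Thus
\[
L(x)\le w(a)\,x\,(1+a^2/3-a)\le w(a)\,x\,(1-a^2/2),
\]
and the claim follows from~\eqref{eq:M}.

In cases (B) and (C) we have $a=c(T)$. Write
\[
a=\tfrac13-\zeta,\qquad b-a=\tfrac16+\varepsilon,\qquad
\text{where }\zeta\ge0\text{ and }0\le\varepsilon\le\tfrac16 .
\]
Fix $x<a$, and let $\bar x=x+\zeta\in[0,1/3]$. Lemma~\ref{lem:num}(d) gives
$c(\frac12+1.44x)\le x<c(T)$, so $t_x\ge\frac12+1.44x$. Hence
$t_x-b\ge1.44\bar x-0.44\zeta-\varepsilon$. The function $G$ is convex and
non-decreasing, and $0.44\,G'(0.48)<0.65$. Therefore
\begin{align*}
x+\tfrac13x^3-G(t_x-b)
&\le\bar x-\zeta+\tfrac13\bar x^3-G(1.44\bar x)
+(0.44\zeta+\varepsilon)G'(1.44\bar x)\\
&\le K(\bar x)-0.35\zeta+\varepsilon G'(1.44\bar x),
\end{align*}
where $K(z)=z-2.07z^2-1.15z^3-1.6z^4$. Note that $K\ge0$ on $[0,1/3]$.

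Since $w'\ge w$, we have $w(x)\le e^{\bar x-1/3}w(a)$ and
$\Delta\ge(e^{1/6}-1)w(a)\ge0.18\,w(a)$. Lemma~\ref{lem:num}(a) gives
$f'(1/3)\le13/8$, so $w(x)\ge\delta\ge\frac8{13}w(a)$. As
$0.35\cdot\frac8{13}>0.18$, the terms in $\zeta$ can be dropped, and we obtain
\[
\frac{L(x)}{w(a)}\le J(\bar x)+\varepsilon G'(1.44\bar x),
\qquad\text{where }J(z)=e^{z-1/3}K(z)-0.18z .
\]
The function $J(z)/z$ is decreasing, so $J$ can change sign only from positive to
negative. Hence $\int_z^{1/3}J\le\max(0,\int_0^{1/3}J)$ for all $z\in[0,1/3]$.

The integrals $I_k=\int_0^{1/3}z^ke^{z-1/3}\dd z$ satisfy $I_0=1-e^{-1/3}$ and
$I_k=3^{-k}-kI_{k-1}$. This gives $I_1<0.049865$, $I_2>0.011381$, $I_3>0.002891$,
and $I_4>0.000779$. So
\[
\int_0^{1/3}J=I_1-2.07I_2-1.15I_3-1.6I_4-0.01<0.0118 .
\]
Also $\int_0^{1/3}G'(1.44z)\dd z=G(0.48)/1.44<0.213$. Thus
$\int_{x_0}^aL\le(0.0118+0.213\varepsilon)\,w(a)$.

On the other hand, \eqref{eq:M} with $y=\frac16+\varepsilon$ and
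$\varepsilon\le\frac16$ gives
$M(a)\ge(0.01369+0.162\varepsilon+0.42\varepsilon^2)\,w(a)$. The difference of the
two coefficients is $0.00189-0.051\varepsilon+0.42\varepsilon^2$. It is positive,
because its discriminant is negative.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
We compare revenue and utility with the bounds in Proposition~\ref{prop:split}.
Note that $w\le w(1)\le1/(1-d(1))<3$. Let $\eta=\sqrt{2\ln n/n}$ and
$\eta'=\eta+1/n$, and take $n$ large enough that $\eta'<1$.

Let $\hat S(k)$ be the probability that the deterministic thresholds accept nothing
in the first $k$ steps. Fix the labels. Item $l$ must avoid the positions in
$[n\sigma_l,k]$. Let $\nu_l\ge(k-n\sigma_l)^+$ be the number of these positions.
The forbidden sets are nested. Number the items so that $\nu_1\ge\nu_2\ge\cdots$,
and place them in this order. All of them avoid their sets with probability
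\[
\prod_l\Bigl(1-\frac{\nu_l}{n-l+1}\Bigr)^+\le\prod_l\bigl(1-(k/n-\sigma_l)^+\bigr).
\]
Hence $\hat S(k)\le S(k/n)$. So the stopping position divided by $n$ is
stochastically at most the continuous stopping time plus $1/n$, where both are
taken to be $1$ if nothing is accepted. The expected revenue is therefore at least
$\gamma-\int_0^1Sw-3/n$.

Let $\hat S_{-i}(k)$ be the probability of reaching step $k$, given $\pi_k=i$. We
claim that
\begin{equation}\label{eq:discrete}
\hat S_{-i}(k)\ge S_{-i}(t)-n^{-2}\qquad\text{for }k/n+\eta\le t\le1 .
\end{equation}
Fix the other $n-1$ labels. The same placement argument gives the probability
$\prod_l(1-\nu_l/(n-l))^+$, where now $\nu_l\le(k-n\sigma_l)^+$ counts the
positions in $[n\sigma_l,k-1]$. If at most $\eta n$ of the $\nu_l$ are positive,
then each factor with $\nu_l>0$ is at least
$1-(k/n-\sigma_l)/(1-\eta)\ge1-(t-\sigma_l)$. Otherwise
$\prod_l(1-(t-\sigma_l)^+)\le(1-\eta)^{\eta n}\le n^{-2}$. Averaging over the labels
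proves~\eqref{eq:discrete}.

The expected utility is $\frac1n\sum_{i,k}\hat S_{-i}(k)(h_i+r_i(k/n))$. For
$t\in[\eta',1]$, apply~\eqref{eq:discrete} with $k=\lfloor n(t-\eta)\rfloor$. Each
$k$ arises from an interval of length at most $1/n$. We have
$h_i+r_i(k/n)\le\ex{X_i}\le1$ and $r_i(k/n)\ge r_i(t)-3\eta'p_i(t)$. For
$t\le\eta'$, the quantity $r_i(t)-3\eta'p_i(t)$ is non-positive. So the expected
utility is at least
\[
H\int_{\eta'}^1S+\sum_i\int_0^1S_{-i}\,(r_i-3\eta'p_i)-\frac1n
\ \ge\ \int_0^1S\rho-4\eta'-\frac1n ,
\]
where we used $H\le1$ and $\sum_i\int_0^1S_{-i}p_i=1-S(1)\le1$. We have shown that
$\int_0^1S(\rho-w)\ge0$. Hence $\ex{Y}\ge\gamma-4\eta-8/n$. \qed

\section{Non-Adaptive Thresholds Cannot Break the $\gamma$ Barrier}
\label{sec:lower}
We follow the minimizers of the recurrence from $t=1$ towards $0$. Each step gives
one instance. To beat $\gamma$ on all of them, an algorithm would have to start
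accepting some value before time zero.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $t_0=1$ and $t_{k+1}=s(t_k)$. By Lemmas~\ref{lem:f} and~\ref{lem:num}(b), the
$t_k$ are positive and tend to zero. Consider the thresholds that the algorithm
uses when $\OPT=1$. Let $N_k$ be the length of the longest prefix of thresholds
that all exceed $\tau(t_k)$. Put $e_k=\ex{N_k}/n-t_k$. Then $e_0\le0$ and
$e_k\ge-t_k$.

Fix $k$, and write $t=t_k$, $s=t_{k+1}$, and $d=t-s$. Consider the following
instance. Item $1$ equals $\tau(s)$. Items $2,\dots,n-1$ equal $\tau(t)$. Item $n$
equals $\tau(s)+u(s)/\epsilon$ with probability $\epsilon$, and is zero otherwise.
Then $\OPT=1$. As $\epsilon\to0$, the expected reward tends to the expected reward
given $X_n=0$, plus $u(s)$ times the probability of reaching item $n$.

Condition on the thresholds. Let $yn$ be the number of positions among the first
$N_k$ at which $\tau(s)$ is acceptable. Then $yn\le N_k-N_{k+1}$. The algorithm
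goes past position $N_k+1$ only if that position holds item $1$ or item $n$. That
position holds one of these two items with probability at most $2/n$. So item $1$
is accepted with probability at most $y+2/n$. Item $n$ is not reached if both items
lie among the $yn$ positions and item $1$ comes first. So item $n$ is reached with
probability at most
\[
\frac{N_k}n-\frac{yn(yn-1)}{2n(n-1)}+\frac2n\le\frac{N_k}n-\frac{y^2}2+\frac3n .
\]
The limiting reward is therefore at most $V(y,N_k/n)+5/n$, where
\[
V(y,z)=\tau(t)+(u(t)-u(s))\,y+u(s)\,(z-y^2/2).
\]
The function $V$ is concave, and $V(d,t)=\gamma$ by~\eqref{eq:rec}. By
Lemma~\ref{lem:f}(b), its derivative in $y$ at $(d,t)$ is
$\mu_k=u(t)-(1+d)u(s)=jw(s)>0$. We bound $V$ by its tangent plane at $(d,t)$, use
$yn\le N_k-N_{k+1}$, and average over the thresholds. The competitive ratio is then
at most
\[
\gamma+\frac5n+u(t_{k+1})\,e_k+\mu_k(e_k-e_{k+1}).
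\]

Suppose that the ratio exceeds $\gamma+5/n$. Then
$e_{k+1}<(1+u(t_{k+1})/\mu_k)\,e_k$ for every $k$. Since $e_0\le0$, we get
$e_k\le e_1<0$ for all $k\ge1$. This contradicts $e_k\ge-t_k\to0$. \qed

\end{document}
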